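# Recursively Balanced Example Orders for Near-Optimal Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Distributed Gradient Balancing (CD-GraB) orders the examples of $m$ workers, each holding $n$ examples, so that $T$ epochs of SGD attain the non-convex rate $\tilde O((mnT)^{-2/3}+1/T)$. The second term gains nothing from more data or more workers, and it dominates until $T\approx(mn)^2$. We introduce *Tree-GraB*, which builds each epoch's permutations by recursive balanced halving and keeps the plain SGD update. Under a subset of CD-GraB's assumptions, and with logarithmic overhead, its rate is
$$\tilde O\Big(\frac1{(mnT)^{2/3}}+\frac1{\sqrt{mn}\,T}+\frac1{nT}\Big).$$
We prove that, at a constant learning rate, no choice of permutations improves any of these terms by more than logarithmic factors. Under the Polyak–Łojasiewicz (P.L.) condition with condition number $\kappa$, the rate $\tilde O((mnT)^{-2})$ holds after $\tilde O(1+\kappa/\sqrt{mn}+\kappa/n)$ epochs, compared with $\tilde O(\kappa)$ for CD-GraB.

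## 1 Introduction

SGD converges faster when the gradient errors of consecutive examples cancel. GraB [1] arranges this cancellation by vector balancing, and Cooper et al. [2] extend it to parallel workers that cannot exchange data. With $N=mn$ examples in total, the leading term of their non-convex rate is $\tilde O((NT)^{-2/3})$.

That term leads only when $T\gtrsim N^2$. The analysis needs a learning rate so small that a whole epoch behaves like one step of gradient descent, which leaves an additive $1/T$. Later analyses of GraB retain this term [3], as does the best known bound for random reshuffling [4, 5]. We therefore ask:

> *How much progress can one epoch of well-ordered SGD make, without giving up the asymptotic rate of gradient balancing?*

We show that **an epoch is worth $\min\{n,\sqrt N\}$ steps of gradient descent, up to logarithmic factors, and in the worst case no more**. The table suppresses logarithms and the smoothness, noise and initial-gap constants.

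| Method | Non-convex rate | Epochs needed for P.L. rate $(NT)^{-2}$ |
|---|---|---|
| CD-GraB [2] | $(NT)^{-2/3}+1/T$ | $\kappa$ |
| Tree-GraB, stale gradients | $(NT)^{-2/3}+1/(N^{1/3}T)+1/(nT)$ | $1+\kappa/N^{1/3}+\kappa/n$ |
| Tree-GraB, fresh gradients | $(NT)^{-2/3}+1/(N^{1/2}T)+1/(nT)$ | $1+\kappa/N^{1/2}+\kappa/n$ |
| Lower bound for all orders | $(NT)^{-2/3}+1/(N^{1/2}T)+1/(nT)$ | not addressed |

In this paper, we:

- Design Tree-GraB, whose fresh variant evaluates a factor $O(\log n)$ more gradients than SGD and whose stale variant needs only one extra pass in total (Section 3);
- Prove the upper bounds above, with no convexity and no bound on data heterogeneity (Section 4);
- Prove a lower bound for all orderings, which determines the optimal constant-step non-convex rate in every parameter up to logarithms (Section 5).

## 2 Preliminaries and Related Work

**Ordered data-parallel training.** Each of $m\ge1$ workers holds $n\ge2$ examples. Example $e$ has a differentiable loss $f_e:\mathbb R^d\to\mathbb R$. We write $f^i$ for the average loss on worker $i$ and $f$ for the overall average. In epoch $t$, worker $i$ lists its examples as $\pi_{t,i}(0),\dots,\pi_{t,i}(n-1)$, and
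$$w_t^{j+1}=w_t^j-\frac\alpha m\sum_{i=1}^m\nabla f_{\pi_{t,i}(j)}(w_t^j),\qquad w_t^0=w_t,\quad w_{t+1}=w_t^n.\tag{1}$$
Throughout, $F>0$ is an upper bound on $f(w_1)-\inf f$. We measure stationarity by
$$\mathcal G=\frac1{nT}\sum_{t=1}^T\sum_{j=0}^{n-1}\|\nabla f(w_t^j)\|_2^2 .$$

**Large learning rates.** For one worker, Koloskova et al. [6] allow large steps in the non-convex case, but their rate for fixed orders, $1/(NT)+T^{-2/3}$, has no gain from balancing. Liu [7] removes the small-step restriction for random reshuffling with convex components. For strongly convex components, Kim et al. [8] show that a fast order exists even when $T\ll\kappa$, by herding the gradients at the unknown optimum.

**Optimality of balancing.** Cha et al. [9] prove that the exponent in $(NT)^{-2}$ is optimal among permutation methods on strongly convex problems. Carrell et al. [10] obtain P.L. guarantees in terms of an approximate rank of the gradients. Neither result addresses the non-convex $1/T$ term.

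### 2.1 CD-GraB: The guarantee we improve

Let $L$ and $\sigma$ be the smoothness and noise constants of Section 4, and suppose $\|\nabla f^i-\nabla f\|_2\le\varsigma$. Theorem 2 of [2] gives, with high probability,
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|_2^2=\tilde O\left(\Big(\frac{LF(\sigma+\varsigma)}{NT}\Big)^{2/3}+\frac{LF+(LF\sigma)^{2/3}}T\right).\tag{2}$$
Theorem 3 of [2] gives the P.L. rate $\tilde O((NT)^{-2})$ once $T$ exceeds $\kappa=L/\mu$ times a logarithm. Both require $\alpha\le1/(32nL)$.

The left side of (2) contains $\|\nabla f(w_1)\|_2^2/T$ for every algorithm, which is why we average over all iterates, as in [6]. Changing the average alone gains nothing. For $\alpha\le1/(32nL)$, Instance I of Appendix B.5 has $\|\nabla f\|_2^2\ge LF/T$ at *every* iterate.

## 3 Tree-GraB: An Ordering Algorithm for Large Learning Rates

### 3.1 Issues with balancing at large learning rates

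When $\alpha\gg1/(nL)$, the model travels far within an epoch. Gradients that were balanced at one point are then used at another. Moreover, that second point depends on the order itself, so concentration at a fixed point does not control the error.

### 3.2 Our solution: splits that stay balanced as the model moves

We split the examples in half recursively, and split each part when training reaches it. Small parts are thus balanced close to where they are used. Large parts must tolerate more movement, and we show that **one randomized split is accurate at all points simultaneously**, with an error controlled by the distance travelled.

Fix $\delta\in(0,1)$ and put
$$\Lambda=2\ln(12N^3dT/\delta).$$
Signs come from the self-balancing walk [11].

**Algorithm 1: $\mathsf{Balance}(y_1,\dots,y_P)$.** Set $Y=\max\{2\sigma,\max_p\|y_p\|_2\}$ and $r_0=0$. For $p=1,\dots,P$:

1. Choose $s_p=+1$ with probability $\frac12\big(1-\langle r_{p-1},y_p\rangle/(\Lambda Y^2)\big)$, clipped to $[0,1]$. Otherwise choose $s_p=-1$.
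2. Set $r_p=r_{p-1}+s_py_p$.

A *block of width $k$* is a set containing $k$ examples from each worker.

**Algorithm 2: $\mathsf{Split}(B)$.** The input is a block of width $k\ge2$ and a reference gradient $\hat g_e$ for each $e\in B$. Put $k'=\lfloor k/2\rfloor$, $k''=k-k'$ and $b=\lceil\log_2N\rceil$.

1. Give each $e\in B$ a weight $\chi_e$ by rounding $k'/k$ up or down to a multiple of $2^{-b}$, so that each worker's weights sum to $k'$.
2. For rounds $q=b,\dots,1$:
   - Each worker pairs up its examples whose weights are odd multiples of $2^{-q}$. Let $(e_p,e'_p)_{p\le P}$ list the pairs of all workers.
   - The server runs $\mathsf{Balance}$ on $y_p=\hat g_{e_p}-\hat g_{e'_p}$.
   - Add $s_p2^{-q}$ to $\chi_{e_p}$ and subtract it from $\chi_{e'_p}$.
3. Return $B'=\{e:\chi_e=1\}$ and $B''=B\setminus B'$.

Pairing is possible because $2^qk'$ is even. Round $q$ preserves each worker's total and leaves weights in $2^{1-q}\mathbb Z\cap[0,1]$. Hence $B'$ and $B''$ are blocks of widths $k'$ and $k''$. For even $k$, only the last round is nonempty, and it is ordinary pair balancing.

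### 3.3 The complete Tree-GraB algorithm

Each epoch calls the following procedure on the whole dataset.

**Algorithm 3: $\mathsf{Run}(B)$.** If $B$ has width one, take the SGD step (1) on $B$. Otherwise compute $(B',B'')=\mathsf{Split}(B)$, call $\mathsf{Run}(B')$, and then call $\mathsf{Run}(B'')$.

Let $w_B$ be the model when $\mathsf{Run}(B)$ begins. There are two choices of reference gradient.

- **Fresh:** $\hat g_e=\nabla f_e(w_B)$.
- **Stale:** $\hat g_e$ is the gradient that SGD computed for $e$ in the previous epoch. In the first epoch it is $\nabla f_e(w_1)$.

In both variants, every example enters exactly one update per epoch and never leaves its worker. Reference gradients affect only the order. Appendix A.2 gives the costs.

## 4 Convergence Analysis

We use the noise and smoothness assumptions of [2], and drop its heterogeneity assumption.

**Assumption 1 (Bounded gradient variance).** There is $\sigma>0$ such that $\|\nabla f_e(w)-\nabla f^i(w)\|_2\le\sigma$ for all $w$, all $i$, and all examples $e$ of worker $i$.

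**Assumption 2 (Smoothness).** There is $L>0$ such that $\|\nabla f_e(w)-\nabla f_e(v)\|_2\le L\|w-v\|_\infty$ for all $e,w,v$.

Our $L$ is the constant $L_{2,\infty}$ of [1, 2]. Define the learning-rate limit
$$\bar\alpha=\frac1L\min\Big\{\frac12,\frac{N^{1/2}}{200\Lambda^2n}\Big\}\ \ \text{(fresh)},\qquad \bar\alpha=\frac1L\min\Big\{\frac1{400\Lambda^4},\frac{N^{1/3}}{200\Lambda^2n}\Big\}\ \ \text{(stale)}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Tree-GraB with $0<\alpha\le\bar\alpha$ satisfies, with probability at least $1-\delta$,*
$$\mathcal G\le\frac{4F}{\alpha nT}+512\Lambda^6\Big(\frac{\alpha L\sigma}m\Big)^2.\tag{3}$$
*If also $\alpha\le1/(2nL)$, the same bound holds for $\frac1T\sum_t\|\nabla f(w_t)\|_2^2$.*

*For $\alpha=\min\{\bar\alpha,(Fm^2/(128\Lambda^6L^2\sigma^2nT))^{1/3}\}$, the fresh variant satisfies*
$$\mathcal G\le41\Lambda^2\Big(\frac{LF\sigma}{NT}\Big)^{2/3}+\frac{800\Lambda^2LF}{\sqrt N\,T}+\frac{8LF}{nT}.\tag{4}$$
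*For the stale variant, the last two terms become $800\Lambda^2LF/(N^{1/3}T)+1600\Lambda^4LF/(nT)$.*

Up to logarithms, the small-step statement recovers (2) without $\varsigma$ and without the term $(LF\sigma)^{2/3}/T$. The main gain is (4). For $m\le n$ and fixed $L,F,\sigma$, **the term $(NT)^{-2/3}$ leads after about $\sqrt N$ epochs instead of $N^2$**. Our logarithmic factors are larger than those of [2].

**Assumption 3 (P.L. condition).** There is $\mu>0$ such that $\|\nabla f(w)\|_2^2\ge2\mu(f(w)-\inf f)$ for all $w$.

**Theorem 2.** *Under Assumptions 1–3, set $W=\ln\big(3+F\mu^3N^2T^2/(L^2\sigma^2)\big)$ and $\alpha=W/(\mu nT)$. If $T\ge W\max\{2,1/(\mu n\bar\alpha)\}$, then with probability at least $1-\delta$,*
$$f(w_{T+1})-\inf f\le(1+128\Lambda^6W^2)\,\frac{L^2\sigma^2}{\mu^3N^2T^2}.$$

The required number of epochs is $\tilde O(1+\kappa/\sqrt N+\kappa/n)$ with fresh gradients, and $\tilde O(1+\kappa/N^{1/3}+\kappa/n)$ with stale ones. In particular, the fresh variant needs only polylogarithmically many epochs whenever $\kappa\le\min\{n,\sqrt N\}$. All proofs are in Appendix B.

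## 5 The Limits of Example Ordering: A Matching Lower Bound

Define
$$\mathcal R=\min\left\{LF,\ \ \frac{LF}{nT}+\min\Big\{\sigma^2,\frac{LF}{\sqrt N\,T}\Big\}+\Big(\frac{LF\sigma}{NT}\Big)^{2/3}\right\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $m,T\ge1$, $n\ge2$ and $L,F,\sigma,\alpha>0$, there is an instance in dimension at most $NT+2$, satisfying Assumptions 1 and 2 and $f(w_1)-\inf f\le F$, on which* every *sequence of permutations in (1) gives*
$$\mathcal G\ge c\,\mathcal R/\ln(2N).$$
*The instance also has heterogeneity $\varsigma\le\sigma$.*

The theorem covers orders chosen with full knowledge of the losses and unlimited computation.

**Corollary 4.** *Let $d\ge NT+2$. Consider all ordering rules, with a constant learning rate chosen from $(m,n,T,d,\delta,L,F,\sigma)$. The best worst-case bound on $\mathcal G$ that holds with probability $1-\delta$ lies between $c\mathcal R/\ln(2N)$ and $800\Lambda^2\mathcal R$.*

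## 6 Conclusion and Future Work

Recursive balancing attains the optimal constant-step non-convex rate of ordered distributed SGD, up to logarithms. Theorem 3 does not cover learning-rate schedules or the best single iterate. We also leave open whether the factor $N^{1/3}$ is optimal for stale gradients, and whether the epoch requirement of Theorem 2 is necessary. Our results are theoretical, and we have not measured the wall-clock cost of rebalancing.

## Appendix A: Additional Details on Tree-GraB

### A.1 Separating prior ideas from new ones

The following ingredients come from earlier work.

- Server-side balancing of within-worker pair differences is from [2], and binary rounding is from [14].
- Lemma 1 combines the walk of [11], the moment-generating-function induction of [12], and the augmented vectors of [13].
- Recursive halving is classical in discrepancy theory. For fixed vectors, [15] uses a position tree and the prefix identity that underlies our sequence $z^j$.
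- Chaining [16], virtual iterates [17, 6] and the descent inequality (11) [18] are standard.
- The factors $N^{1/3}$ and $N^{1/2}$ are those of SVRG [19] and of recursive or nested variance reduction [20, 21]. Those methods change the update and sample afresh.
- Oscillation arguments like Instance III appear in [9]. Iterates that record the sample appear in overfitting lower bounds such as [22].

What we add is the uniform control of a split under Assumption 2, the multiscale analysis that converts it into large steps for plain SGD, and the obstruction to all orders in Lemma 6.

### A.2 Computation and memory

The fresh variant evaluates each example's gradient at most $1+\lceil\log_2n\rceil$ times per epoch. Its rates therefore hold, up to logarithms, at an equal gradient budget. Communication exceeds that of CD-GraB by at most a factor $O(\log^2N)$.

When $n$ is a power of two, each fresh split is one streaming pass with $Y=2\sigma$, using $O(d)$ memory per machine besides index lists. For other $n$, workers can cache a block's gradients, or recompute them in each round at a further factor $b$ in computation.

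The stale variant stores one gradient per example. It evaluates no extra gradients after its initial pass, and it can fix each epoch's order before that epoch starts.

## Appendix B: Proof Results

Unmarked norms are Euclidean. Put $H=\lceil\log_2n\rceil$ and $J=\lceil\log_2(2N^{3/2})\rceil$. The definition of $\Lambda$ gives
$$\Lambda\ge9,\qquad H\le\Lambda/4,\qquad J\le\Lambda\le e^{\Lambda/2}.$$

### B.1 Analyzing one round of balancing

We first show that the signs balance their inputs and also concentrate against any other fixed vectors.

**Lemma 1.** *For fixed inputs to $\mathsf{Balance}$, there is an event $E$ with $\Pr(E^c)\le2Pe^{-\Lambda/2}$ such that:*

*(i) $\Pr(E,\ \|\sum_ps_py_p\|_\infty>\Lambda Y)\le2de^{-\Lambda/2}$.*

*(ii) For any fixed vectors $a_p$ with $\|a_p\|\le A$ and any $\tau>0$,*
$$\Pr\Big(E,\ \Big\|\sum_ps_pa_p\Big\|>2\Lambda\tau A\sqrt P\Big)\le\sqrt2\,e^{-\Lambda\tau^2}.$$

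*Proof.* Rescale so that $Y=1$. Let $\tilde y_p\in\mathbb R^{d+P}$ be $y_p$ followed by the $p$-th standard basis vector, and let $\tilde r_p=\sum_{l\le p}s_l\tilde y_l$. Then $\|\tilde y_p\|^2\le2$ and $\langle\tilde r_{p-1},\tilde y_p\rangle=\langle r_{p-1},y_p\rangle$.

Let $E_p$ be the event that $|\langle r_{l-1},y_l\rangle|\le\Lambda$ for all $l\le p$. It is determined by $s_1,\dots,s_{p-1}$. We claim that for every $\theta$,
$$\mathbb E\big[\mathbf 1_{E_p}e^{\langle\theta,\tilde r_p\rangle}\big]\le e^{\Lambda\|\theta\|^2/2}.\tag{5}$$
This holds for $p=0$. For the inductive step, write $a=\langle\theta,\tilde y_p\rangle$. On $E_p$, the conditional mean of $s_p$ is $-\langle\tilde r_{p-1},\tilde y_p\rangle/\Lambda$. Hoeffding's lemma and the inductive hypothesis bound the left side of (5) by
$$e^{a^2/2}\,\mathbb E\big[\mathbf 1_{E_{p-1}}e^{\langle\theta-a\tilde y_p/\Lambda,\ \tilde r_{p-1}\rangle}\big]\le\exp\Big(\frac\Lambda2\|\theta\|^2-\frac{a^2}2+\frac{a^2}\Lambda\Big).$$
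This proves (5).

By Markov's inequality, $\Pr(E_p,\ |\langle\theta,\tilde r_p\rangle|>\Lambda)\le2e^{-\Lambda/2}$ whenever $\|\theta\|\le1$. Set $E=E_P$. Taking $\theta=(y_{p+1},0)$ and summing over $0\le p<P$ bounds $\Pr(E^c)$. Taking coordinate vectors gives (i).

For (ii), we may assume $V=A\sqrt P>0$. Let $M$ have columns $a_p$, and let $g$ be an independent standard Gaussian vector. Apply (5) to the last $P$ coordinates of $\tilde r_P$, which equal $s$:
$$\mathbb E\,\mathbf 1_Ee^{\|Ms\|^2/(4\Lambda V^2)}=\mathbb E_g\mathbb E\,\mathbf 1_Ee^{\langle M^\top g,s\rangle/\sqrt{2\Lambda V^2}}\le\mathbb E_ge^{\|M^\top g\|^2/(4V^2)}=\prod_l\Big(1-\frac{\lambda_l}{2V^2}\Big)^{-1/2}.$$
Here the $\lambda_l$ are the eigenvalues of $MM^\top$. They sum to at most $V^2$, so the product is at most $\sqrt2$. Markov's inequality finishes the proof. ∎

The next lemma handles the dependence of later iterates on the signs. It has no polynomial factor in $d$, because Assumption 2 lets us approximate points in $\ell_\infty$ while counting them by their $\ell_2$ norm.

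**Lemma 2.** *Condition on the history before one round of $\mathsf{Split}(B)$. Let $\phi_p=\nabla f_{e_p}-\nabla f_{e'_p}$ and $S=\sum_ps_p\phi_p$. On $E$, except with probability $9de^{-\Lambda/2}$, every $x\in\mathbb R^d$ satisfies*
$$\|S(w_B+x)-S(w_B)\|\le4\Lambda^2L\sqrt P\,\|x\|+2P\sigma/N.$$

*Proof.* Paired examples share a worker, so $\|\phi_p\|\le2\sigma$ everywhere. Also $\|\phi_p(w)-\phi_p(v)\|\le2L\|w-v\|_\infty$. Write $\Phi(x)=S(w_B+x)-S(w_B)$. If $\|x\|\ge2\sigma\sqrt N/L$, then $\|\Phi(x)\|\le4\sigma P\le2L\sqrt P\|x\|$. It remains to treat smaller $x$.

Let $[x]_\eta$ round each coordinate of $x$ toward zero to a multiple of $\eta$. Then $\|[x]_\eta\|\le\|x\|$ and $[[x]_\eta]_{2\eta}=[x]_{2\eta}$. Put $\eta_l=2^l\sigma/(LN)$, so that $[x]_{\eta_J}=0$ for all remaining $x$.

Fix $\eta=\eta_l$ with $0\le l<J$, and fix $\gamma\in\mathbb Z^d\setminus\{0\}$. Since $\|\eta\gamma-[\eta\gamma]_{2\eta}\|_\infty\le\eta$, Lemma 1(ii) with $A=2L\eta$ and $\tau=\|\gamma\|$ gives
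$$\|\Phi(\eta\gamma)-\Phi([\eta\gamma]_{2\eta})\|\le4\Lambda L\sqrt P\,\|\eta\gamma\|\tag{6}$$
on $E$, except with probability $\sqrt2e^{-\Lambda\|\gamma\|^2}$. Moreover,
$$\sum_{\gamma\ne0}e^{-\Lambda\|\gamma\|^2}\le(1+3e^{-\Lambda})^d-1\le6de^{-\Lambda}.$$
So on $E$, (6) holds for all $l$ and $\gamma$, except with probability $9dJe^{-\Lambda}\le9de^{-\Lambda/2}$. Telescoping then gives
$$\|\Phi(x)\|\le\|\Phi(x)-\Phi([x]_{\eta_0})\|+\sum_{l<J}\|\Phi([x]_{\eta_l})-\Phi([x]_{\eta_{l+1}})\|\le2LP\eta_0+4J\Lambda L\sqrt P\|x\|.$$
The claim follows from $J\le\Lambda$. ∎

### B.2 Analyzing one split

Let $f_B$ be the average loss over $B$. The discrepancy of a split is
$$D_B=\frac1m\sum_{e\in B}\Big(\mathbf 1_{e\in B'}-\frac{k'}k\Big)\nabla f_e=k'(\nabla f_{B'}-\nabla f_B)=-k''(\nabla f_{B''}-\nabla f_B).\tag{7}$$
It also equals $(k'k''/k)(\nabla f_{B'}-\nabla f_{B''})$, so for every split
$$\|D_B(w)-D_B(v)\|\le\tfrac12kL\|w-v\|_\infty.\tag{8}$$
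Write $\hat g_e=\nabla f_e(\hat w_e)$ and $R_B=\max_{e\in B}\|\hat w_e-w_B\|_\infty$. In the fresh variant, $R_B=0$.

**Lemma 3.** *With probability at least $1-\delta$, every split in every epoch satisfies:*

*(i) $\|D_B(w_B+x)-D_B(w_B)\|\le3\Lambda^2L\sqrt{k/m}\,\|x\|+3k\sigma/N$ for all $x$.*

*(ii) $D_B(w_B)=\bar D_B+\tilde D_B$, where $\|\bar D_B\|_\infty\le3\Lambda(\sigma+LR_B)/m$ and $\|\tilde D_B\|\le3\Lambda LR_B\sqrt{k/m}$.*

*Proof.* Let $S_q$ be the function $S$ of round $q$, and let $\chi_e^0$ be the initial weights. Then
$$mD_B=Z+\sum_{q=1}^b2^{-q}S_q,\qquad Z=\sum_{e\in B}(\chi_e^0-k'/k)\nabla f_e.$$
The coefficients of $Z$ have magnitude at most $1/N$ and sum to zero on each worker. Assumption 1 therefore gives $\|Z\|\le mk\sigma/N\le\sigma$ everywhere. Since $P\le mk/2$ in each round and $\sum_q2^{-q}\le1$, Lemma 2 yields (i).

For (ii), write in each round
$$S(w_B)=\sum_ps_py_p+\sum_ps_p(\phi_p(w_B)-y_p).$$
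The vectors $\phi_p(w_B)-y_p$ are determined before the round and have norm at most $2LR_B$. In particular, $Y\le2(\sigma+LR_B)$. Lemma 1(i) bounds the first sum by $2\Lambda(\sigma+LR_B)$ in $\ell_\infty$. Lemma 1(ii) with $\tau=1$ bounds the second by $3\Lambda LR_B\sqrt{mk}$ in $\ell_2$. Assign $Z(w_B)$ and the weighted first sums to $m\bar D_B$, and the weighted second sums to $m\tilde D_B$.

Conditionally on the past, a round violates one of these bounds with probability at most
$$(N+2d+1+9d)e^{-\Lambda/2}\le12Nd\,e^{-\Lambda/2}=\delta/(N^2T).$$
There are at most $nbT\le N^2T$ rounds, so a union bound finishes the proof. ∎

Sections B.3 and B.4 work on this event and are otherwise deterministic.

### B.3 Controlling the error over one epoch

Let $R_t$ be the largest $R_B$ in epoch $t$, and define
$$\zeta_*=\frac{\Lambda^2\sigma}m,\qquad\zeta_t=\zeta_*+\frac{2\Lambda^2LR_t}{\sqrt{\alpha Lm}}.$$

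**Lemma 4.** *Let $\alpha\le\bar\alpha$. Each epoch has a sequence $v_t^{j+1}=v_t^j-\alpha u_t^j$ with $v_t^0=w_t$, $v_t^n=w_{t+1}$ and $\|v_t^j-w_t^j\|_\infty\le\alpha\zeta_t$. With $U_t^2=\sum_{j<n}\|u_t^j\|^2$, it satisfies*
$$\Big(\sum_{j<n}\|u_t^j-\nabla f(v_t^j)\|^2\Big)^{1/2}\le X_t:=4\Lambda\alpha L\sqrt n\,\zeta_t+\tfrac14U_t.$$

*Proof.* We drop the index $t$. The stale limit $\bar\alpha$ is at most the fresh one, and we use only the latter here.

**The virtual sequence.** Write $B\ni j$ if $B$ has width at least two and step $j$ occurs during $\mathsf{Run}(B)$. At most $H$ blocks contain a given step. Let $h_B(j)$ equal $1/k'$ during $B'$, $-1/k''$ during $B''$, and zero otherwise. Then $|h_B(j)|\le3/k$. Telescoping (7) from the root to a leaf shows that the minibatch gradient at step $j$ is
$$\nabla f(w^j)+\sum_{B\ni j}h_B(j)D_B(w^j).$$

Set $c_B=D_B(w_B)$ if $\alpha Lk\le1$, and $c_B=\bar D_B$ otherwise. Lemma 3(ii), together with $1/m\le1/\sqrt{\alpha Lm}$, gives in both cases
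$$\|c_B\|_\infty\le\frac{3\zeta}\Lambda,\qquad\frac3k\|D_B(w_B)-c_B\|\le9\Lambda LR\sqrt{\frac{\alpha L}m}\le\alpha L\zeta.\tag{9}$$
Define
$$z^j=\sum_B\Big(\sum_{l<j}h_B(l)\Big)c_B,\qquad v^j=w^j+\alpha z^j.$$
The inner sum lies in $[0,1]$ and vanishes unless $B\ni j$. Hence $z^0=z^n=0$ and $\|z^j\|_\infty\le3H\zeta/\Lambda\le\zeta$. The increments of $v$ are given by
$$u^j=\nabla f(w^j)+\sum_{B\ni j}h_B(j)\big(D_B(w^j)-c_B\big).$$

**The contribution of one block.** Fix $B\ni j$, with first step $j_B$. Let $U_B^2$ be the sum of $\|u^l\|^2$ over the steps of $B$, and put $x=v^j-v^{j_B}$. Then
$$\|x\|\le\alpha\sqrt k\,U_B,\qquad\|w^j-(w_B+x)\|_\infty\le2\alpha\zeta.$$
By (8), $\frac3k\|D_B(w^j)-D_B(w_B+x)\|\le3\alpha L\zeta$. We also claim that
$$\frac3k\|D_B(w_B+x)-D_B(w_B)\|\le9\alpha L\zeta+\frac{U_B}{20\sqrt n}.\tag{10}$$

- If $\alpha Ln\ge\Lambda^{-2}$, Lemma 3(i) bounds the left side by $9\sigma/N+9\Lambda^2\alpha LU_B/\sqrt m$. Here $\sigma/N\le\alpha L\zeta_*$ and $\alpha L\le\sqrt{m/n}/(200\Lambda^2)$, which gives (10).
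- If $\alpha Ln<\Lambda^{-2}$, then (8) bounds the left side by $\frac32\alpha L\sqrt n\,U_B\le3U_B/(2\Lambda^2\sqrt n)$, which again gives (10).

**Summing over blocks.** Combine these bounds with (9) and $\|\nabla f(w^j)-\nabla f(v^j)\|\le\alpha L\zeta$ to obtain
$$\|u^j-\nabla f(v^j)\|\le(1+13H)\alpha L\zeta+\frac1{20\sqrt n}\sum_{B\ni j}U_B.$$
The split blocks at depth $l$ are disjoint and have width at most $2n/2^l$. Minkowski's inequality over depths gives
$$\Big(\sum_j\Big(\sum_{B\ni j}U_B\Big)^2\Big)^{1/2}\le\sum_{l\ge0}\sqrt{2n/2^l}\;U\le5\sqrt n\,U.$$
Since $1+13H\le4\Lambda$, the lemma follows. ∎

### B.4 Combining epochs: proofs of Theorems 1 and 2

Fix $\rho\in(0,1]$ with $\rho^n\ge1/2$. For a sequence $a=(a_t)_{t=1}^T$, define $|a|_\rho^2=\sum_t\rho^{n(T-t)}a_t^2$. Put $\nu=\Lambda^3\alpha L\sigma/m$.

**Lemma 5.** *For either variant with $\alpha\le\bar\alpha$, we have $|X|_\rho^2\le128n\nu^2|1|_\rho^2+\frac14|U|_\rho^2$.*

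*Proof.* It suffices to show that $|X|_\rho\le8\sqrt n\,\nu|1|_\rho+\frac13|U|_\rho$. For fresh gradients, $\zeta_t=\zeta_*$ and this is immediate.

For stale gradients, Lemma 4 shows that the iterates of epoch $t$, including both endpoints, have $\ell_\infty$ diameter at most $\alpha(\sqrt nU_t+2\zeta_t)$. Consecutive epochs share an endpoint, so $R_t$ is at most the sum of the diameters of epochs $t-1$ and $t$. Let $\beta=2\Lambda^2\sqrt{\alpha L/m}\le1/10$ and $U_0=\zeta_0=0$. Then
$$\zeta_t=\zeta_*+\beta R_t/\alpha\le\zeta_*+\beta\sqrt n(U_{t-1}+U_t)+2\beta(\zeta_{t-1}+\zeta_t).$$
Delaying a sequence by one epoch multiplies its norm by at most $\sqrt2$, and $1+\sqrt2\le5/2$. Taking norms and absorbing $5\beta|\zeta|_\rho$ on the left gives
$$|\zeta|_\rho\le2\zeta_*|1|_\rho+5\beta\sqrt n\,|U|_\rho.$$
Substitute this into the definition of $X$. The coefficient of $|1|_\rho$ is $8\sqrt n\,\nu$, and that of $|U|_\rho$ is
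$$\frac14+\frac{40\Lambda^3(\alpha Ln)^{3/2}}{\sqrt N}\le\frac14+\frac{40}{200^{3/2}}<\frac13.\qquad∎$$

Assumption 2 implies Euclidean $L$-smoothness. Thus, for any $v$ and $u$,
$$f(v-\alpha u)\le f(v)-\frac\alpha2\|\nabla f(v)\|^2-\frac\alpha2(1-\alpha L)\|u\|^2+\frac\alpha2\|u-\nabla f(v)\|^2.\tag{11}$$

**Proof of Theorem 1.** Take $\rho=1$ and omit the subscript. Summing (11) along the virtual sequence, with $\alpha L\le1/2$, gives
$$\sum_{t,j}\|\nabla f(v_t^j)\|^2\le\frac{2F}\alpha-\frac12|U|^2+|X|^2.\tag{12}$$
Also, $\sum_j\|\nabla f(w_t^j)-\nabla f(v_t^j)\|^2\le n(\alpha L\zeta_t)^2\le X_t^2$. By Lemma 5,
$$nT\mathcal G\le\frac{4F}\alpha-|U|^2+4|X|^2\le\frac{4F}\alpha+512nT\nu^2,$$
which is (3).

If $\alpha Ln\le1/2$, then $\|w_t-v_t^j\|\le\alpha\sqrt nU_t$ implies
$$n\|\nabla f(w_t)\|^2\le2\sum_j\|\nabla f(v_t^j)\|^2+\tfrac12U_t^2.$$
By (12) and Lemma 5, the sum over $t$ is at most $4F/\alpha+256nT\nu^2$. This proves the statement about epoch starts.

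Finally, the two terms of (3) are equal at $\alpha_*=(Fm^2/(128\Lambda^6L^2\sigma^2nT))^{1/3}$. At $\alpha=\min\{\bar\alpha,\alpha_*\}$, their sum is therefore at most $4F/(\bar\alpha nT)+8F/(\alpha_*nT)$. Substituting $\bar\alpha$ and using $8\cdot128^{1/3}<41$ gives the tuned bounds. ∎

**Proof of Theorem 2.** The hypothesis on $T$ gives $\alpha\le\bar\alpha$ and $\alpha\mu n\le1/2$. So $\rho=1-\alpha\mu$ satisfies $\rho^n\ge1/2$. Write $\Delta_t=f(w_t)-\inf f$. Applying Assumption 3 in (11) and unrolling one epoch yields
$$\Delta_{t+1}\le\rho^n\Delta_t-\frac\alpha8U_t^2+\frac\alpha2X_t^2.$$
Now unroll over epochs and apply Lemma 5, which cancels the terms in $U$. Since $|1|_\rho^2\le1/(1-\rho^n)\le2/(\alpha\mu n)$,
$$\Delta_{T+1}\le\rho^{nT}F+64\alpha n\nu^2|1|_\rho^2\le e^{-W}F+128\nu^2/\mu.$$
Substituting $W$ and $\nu=\Lambda^3WL\sigma/(\mu NT)$ completes the proof. ∎

### B.5 The lower bound: proofs of Theorem 3 and Corollary 4

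Auxiliary symbols in this subsection are local to it. In the main construction, using an example nudges a private coordinate away from an unstable equilibrium. A large learning rate amplifies the nudge within the epoch. Used examples then acquire a common gradient component, which SGD cannot follow because it must continue with unused examples. A clock coordinate activates new private coordinates in each epoch.

**Lemma 6.** *There are absolute constants $L_0\ge2$ and $\sigma_0$ with the following property. Suppose $0<a\le1$ and $an\ge230\sqrt N\ln(2N)$. Then there is an instance in dimension $NT+2$ such that:*

- *Assumption 2 holds with constant $L_0$;*
- *$\|\nabla f_e-\nabla f_{e'}\|\le\sigma_0$ everywhere, for all examples $e,e'$;*
- *the initial gap is at most $324T\sqrt N$;*
- *at learning rate $a$, under any permutations, the average of $\|\nabla f\|^2$ over each epoch is at least $72^{-3}$.*

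*Proof.* **Construction.** The variables are $u,y\in\mathbb R$ and $x^1,\dots,x^T\in\mathbb R^N$, all initially zero. The coordinates of each $x^t$ are indexed by examples. Define
$$Q_e(x,y)=\frac1{\sqrt N}\sum_{e'}\cos x_{e'}-\sin x_e+(1-\cos x_e)\sin y,$$
so that $|Q_e|\le4\sqrt N$. Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that is supported in $[0,3]$, equals one on $[1,2]$, and has $|\psi'|\le2$. Put
$$\ell=(2an\sqrt N)^{1/2}\ge\sqrt N,\qquad g=16\sqrt N/\ell\le16.$$
Let $\Gamma$ be a function whose derivative equals $-g$ up to $u=12T\ell$, then rises to zero with slope one, and stays at zero. For a number $p\ge4$ chosen below, set
$$f_e=\Gamma(u)+\sum_{t=1}^T\psi\big(u/\ell-(t-1)p\big)\,Q_e(x^t,y).$$

**The assumptions.** The summands have disjoint supports in $u$, so it suffices to check one. We have $\|\nabla Q_e\|_2=O(1)$ and $\|\nabla Q_e\|_1=O(\sqrt N)$. The Hessian of $Q_e$ is a diagonal matrix with entries of magnitude at most $1/\sqrt N$, plus a bounded $2\times2$ block. Its $\ell_\infty\to\ell_2$ norm is therefore $O(1)$.

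The other Hessian blocks of $\psi(u/\ell)Q_e$ are:

- the $uu$ entry, of size $O(\sqrt N/\ell^2)$;
- the rest of the $u$ row, of $\ell_1$ norm $O(\sqrt N/\ell)$;
- the rest of the $u$ column, of $\ell_2$ norm $O(1/\ell)$.

All three are $O(1)$, and $\Gamma'$ is $1$-Lipschitz. This gives $L_0$.

In $f_e-f_{e'}$, both $\Gamma$ and the sum of cosines cancel. What remains has gradient $O(1)$, which gives $\sigma_0$. The initial gap is at most $12T\ell g+g^2/2+4\sqrt N\le324T\sqrt N$.

**The clock.** While $u\le12T\ell$, we have $|\partial_uf_e+g|\le8\sqrt N/\ell=g/2$. Since $ag/\ell=8/n$, each step increases $u/\ell$ by an amount in $[4/n,12/n]$. In particular, $u\le12T\ell$ throughout training.

Consider a reference epoch in which only the summand $t=1$ is present, and define $p\in[4,12]$ as the final value of $u/\ell$. Any two orders differ by a relabelling of examples within workers. Relabelling the coordinates of $x^1$ in the same way maps one trajectory to the other and fixes $u$. Hence $p$ does not depend on the order.

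**The reference epoch.** Write $x=x^1$. By induction on steps, $y=0$, and $x_e=0$ for every example not yet used. Indeed, each example $e$ in the current minibatch has $x_e=0$, so $\partial_yf_e=0$. The remaining partial derivatives give the updates
$$x_e\leftarrow\frac{a\psi}m\quad\text{when $e$ is used},\qquad x_e\leftarrow x_e+\frac{a\psi}{\sqrt N}\sin x_e\quad\text{at other steps},$$
where $\psi=\psi(u/\ell)$. These preserve the inductive claim. They also keep each $x_e$ nondecreasing and in $[0,\pi]$, since $\sin x\le\pi-x$ there.

At least $\lfloor n/12\rfloor$ consecutive steps have $u/\ell\in[1,2]$, and hence $\psi=1$. The hypotheses force $n\ge230$. So these steps contain three consecutive windows of length $\tau=\lfloor n/36\rfloor\ge n/72$.

1. In the first window, $m\tau$ coordinates are set to $a/m$.
2. In the second, each step multiplies any of these coordinates that is still below $\pi/2$ by at least $1+2a/(\pi\sqrt N)\ge\exp(a/(\pi\sqrt N))$. Since $a\tau/(\pi\sqrt N)\ge\ln(2N)$ and $2Na/m=2an>\pi/2$, all of them reach $[\pi/2,\pi]$.
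3. Throughout the third window,
$$\partial_yf=\frac1N\sum_e(1-\cos x_e)\ge\frac{m\tau}N\ge\frac1{72}.$$

The epoch average of $\|\nabla f\|^2$ is thus at least $72^{-3}$.

**All epochs.** In the full instance, suppose epoch $t$ begins with $u/\ell=(t-1)p$, $y=0$ and $x^t=\dots=x^T=0$. For $u/\ell\in[(t-1)p,tp]$, every summand except the $t$-th vanishes together with its gradient. Epoch $t$ is therefore a translated copy of the reference epoch. It ends with $u/\ell=tp$, $y=0$ and the later coordinates untouched. Induction on $t$ completes the proof. ∎

**Proof of Theorem 3.** We use four instances. The first three are one-dimensional.

*Instance I (slow progress).* Set $g^2=2LF/(1+2\alpha LnT)$. Let every loss equal $Lw^2/2$ for $|w|\le g/L$, and $g|w|-g^2/(2L)$ otherwise. Start at $g/L+\alpha nTg$. The initial gap is $F$, and every iterate has derivative $g$. Thus
$$\mathcal G=\frac{2LF}{1+2\alpha LnT}.$$

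*Instance II (instability), for $\alpha L>2$.* Let every loss be $Lw^2/2$, and start at $\sqrt{2F/L}$. Then $|w|$ never decreases, so $\mathcal G\ge2LF$.

*Instance III (oscillation), for $\alpha L\le2$.* Let $f_e=Lw^2/2+\sigma\epsilon_ew$, and start at zero. On worker 1, choose coefficients with $1/2\le|\epsilon_e|\le1$ that sum to zero. Pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$ suffice. On the other workers, set $\epsilon_e=0$.

Since $|1-\alpha L|\le1$, consecutive iterates $w,w^+$ satisfy $|w|+|w^+|\ge\alpha\sigma/(2m)$. The average $\mathcal G$ contains at least $nT/3$ disjoint consecutive pairs, so
$$\mathcal G\ge\frac1{24}\Big(\frac{\alpha L\sigma}m\Big)^2.$$

*Instance IV (memory), for $230L_0\sqrt N\ln(2N)/n\le\alpha L\le2$.* Put $\lambda=L/L_0$, and apply Lemma 6 with $a=\alpha\lambda\le1$. Replace each loss by $(\varepsilon^2/\lambda)f_e(\lambda w/\varepsilon)$, where
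$$\varepsilon^2=\min\Big\{\frac{\sigma^2}{\sigma_0^2},\ \frac{\lambda F}{324T\sqrt N}\Big\}.$$
The new instance has smoothness $L$, noise and heterogeneity at most $\sigma$, and initial gap at most $F$. Its trajectory at learning rate $\alpha$ is a rescaling of the original trajectory at rate $a$, with gradients multiplied by $\varepsilon$. Hence $\mathcal G\ge72^{-3}\varepsilon^2$.

*Choosing the instance.* Let $M$ be the largest of the bounds available for the given $\alpha$. If $\alpha L>2$ or $\alpha LnT\le1$, then $M\ge2LF/3$ and we are done. Otherwise Instance I gives $M\ge2F/(3\alpha nT)$, and we obtain the three terms of $\mathcal R$ as follows.

- Since $\alpha L\le2$, we have $M\ge LF/(3nT)$.
- Instances I and III together give
$$M^3\ge\Big(\frac{2F}{3\alpha nT}\Big)^2\frac{(\alpha L\sigma/m)^2}{24}=\frac1{54}\Big(\frac{LF\sigma}{NT}\Big)^2.$$
- If Instance IV is available, then $M=\Omega(\min\{\sigma^2,LF/(\sqrt NT)\})$. If it is not, then $\alpha Ln<230L_0\sqrt N\ln(2N)$, and Instance I gives $M=\Omega(LF/(\sqrt NT\ln(2N)))$.

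Averaging these three bounds proves the theorem. ∎

**Proof of Corollary 4.** The lower bound is Theorem 3, padded with unused coordinates. For the upper bound, use whichever of the following three choices has the best guarantee.

1. Fresh Tree-GraB gives (4).
2. With any order, each minibatch gradient is within $\sigma$ of $\nabla f$. At $\alpha=1/L$, summing (11) along the actual iterates gives $\mathcal G\le2LF/(nT)+\sigma^2$.
3. With any order, $\|\nabla f(w_1)\|^2\le2LF$, and each step satisfies $\|\nabla f(w^+)\|\le(1+\alpha L)\|\nabla f(w)\|+\alpha L\sigma$. A sufficiently small $\alpha$, depending only on the parameters, therefore gives $\mathcal G\le3LF$.

The smallest of these bounds is at most $800\Lambda^2\mathcal R$. ∎
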